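# Smoothed Derivative Estimation from Fitted Trees and Forests: Superconvergence and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal effects can be extracted from a random forest by differencing and smoothing its predictions. We determine how accurate this procedure can be. Suppose there are $d\ge2$ regressors with a positive Lipschitz density, the errors are sub-Gaussian, and every leaf holds at least a multiple of $\log n$ observations. Let $\varepsilon$ be the error scale of the trees, that is, leaf width plus leaf noise level. For a regression function with $p>1$ derivatives, a generic predictor with error $\varepsilon$ determines the gradient only to order $\varepsilon^{(p-1)/p}$. We prove that a smoothed forest attains $\varepsilon^{2(p-1)/(p+1)}$, under any splitting rule and without sample splitting. For $p>3$ this is of smaller order than $\varepsilon$ itself. A coupling argument shows that, in the worst case over splitting rules, no use of the fitted tree improves the exponent. We also find the optimal rate for honest trees when $p\ge2$, and give conditions under which trees with polynomial leaves estimate weighted average derivatives efficiently without debiasing.

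**Keywords:** derivative estimation, marginal effects, random forests, superconvergence

## 1 Introduction

Many questions in economics concern slopes. The marginal product of an input is a first derivative of the production function, and diminishing returns are a statement about its second derivative. A random forest (Breiman, 2001) can fit such a function flexibly, but the fit is a step function and has no useful derivative of its own.

Dang (2021) proposes forming weighted difference quotients of forest predictions and then smoothing them, building on Liu and De Brabanter (2020). His analysis treats predictions at different points as uncorrelated and drops the bias of the forest. Both matter, since nearby points share leaves and differencing magnifies errors. How much a fitted forest knows about marginal effects is therefore left open.

The existing general answer treats the forest as a black box. If a predictor has error $\varepsilon$ and the regression function has $p$ derivatives, smoothing recovers the gradient to order $\varepsilon^{(p-1)/p}$. Nothing better follows from the error bound alone, because an oscillation of height $\varepsilon$ and period $\varepsilon^{1/p}$ could be missed. Klyne and Shah (2023) prove a bound of this kind for $p=2$ and arbitrary learners. Wycoff (2024) and Pfister and Bühlmann (2024) build derivative estimators from tree nodes and forest weights, and Liu et al. (2025) smooth forests to improve prediction. Mourtada et al. (2020) show that averaging exploits a second derivative when the splits ignore the data.

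In this paper, we show that trees are much better than black boxes. Smoothing at bandwidth $h$ reduces their error from $\varepsilon$ to $\varepsilon^2/h$, apart from the usual bias and noise of a kernel estimator. This holds simultaneously for all partitions, so the splits may be chosen greedily from the same responses that are averaged. Table 1 summarizes the resulting rates.

| Information available | Optimal error for a first derivative |
|---|---|
| A predictor with error $\varepsilon$ (classical) | $\varepsilon^{(p-1)/p}$ |
| A tree grown by an arbitrary rule (Theorems 1, 2) | $\varepsilon^{2(p-1)/(p+1)}$, up to logarithms |
| An honest tree (Theorem 3) | $\varepsilon^{2(p-1)/p}+n^{-(p-1)/(2p+d)}$ |

Table 1: *Worst-case rates for constant leaves, $d\ge2$, $p\ge2$ and an unknown positive Lipschitz design density. Leaves are fitted on a fixed fraction of the sample, and $\varepsilon$ lies in the range given in Theorem 2.*

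The mechanism has precedents. Bramble and Schatz (1977) showed that local averaging raises the order of finite element approximations, an effect called superconvergence. For nonadaptive bins and bases, related facts underlie frequency polygons (Scott, 1985), binned kernel estimators (Hall and Wand, 1996) and series plug-in estimators (Newey, 1994). The closest results for data-dependent partitions concern isotonic estimators in one dimension (Kiefer and Wolfowitz, 1976; Mammen, 1991). Handling adaptive splits by concentration over all boxes follows Wager and Walther (2015). Our contribution is the squared-error bound for arbitrary multivariate trees, together with lower bounds that identify its limits.

Section 2 studies the smoothed estimator, section 3 establishes optimality, section 4 treats CART with many regressors, and section 5 concludes. Proofs are in the appendices.

## 2 Derivative Estimation from a Fitted Forest

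Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]^d$ and

$$Y=m(X)+e,\qquad \mathbb E[e|X]=0. \tag{1}$$

Write $\ell=\log n$. Let $H^t$ be a fixed Hölder ball: derivatives up to order $\lceil t\rceil-1$ are bounded, and the highest ones are Hölder continuous with exponent $t-\lceil t\rceil+1$. Thus functions in $H^1$ are Lipschitz. Leaves carry polynomials of degree $r\ge0$, and we put $a=r+1$. Ordinary forests have $r=0$ and $a=1$.

**Assumption 1.** *The density $f\in H^a$ is bounded away from zero, $m\in H^p$ with $p\ge a$, and $\mathbb E[\exp(e^2/\sigma_0^2)|X]\le2$ for a constant $\sigma_0$.*

Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the forest.

### 2.1 Trees and Forests

A *tree* $T$ has two ingredients.

1. Weights $W_i\ge0$, independent of the data, with $\sum_iW_i=1$ and $\max_iW_i\le1/s$.
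2. A partition of the cube into axis-parallel boxes, the leaves, each of total weight at least $C_0\ell/s$. Here $C_0$ is a sufficiently large constant.

On each leaf, $T$ is the weighted least squares polynomial of total degree at most $r$. The partition may depend in any way on the data, the weights and further randomization.

Subsamples of size $s$ satisfy the first condition. Bootstrap weights satisfy it with $s=n/\ell$, except on an event whose probability is below every power of $1/n$. A *forest* is an average $\widehat m=B^{-1}\sum_bT_b$ of $B\le n$ trees.

For a leaf $A$ with volume $|A|$ and longest side $\delta_A$, define

$$\kappa_A=\sqrt{\frac{\ell}{s|A|}},\qquad \rho_A=\delta_A^{a}+\kappa_A .$$

This is the familiar sum of approximation error and noise level, and Lemma 2 shows that $|T-m|\le C\rho_A$ on $A$. The error scale of the trees, in mean square and in the worst case, is

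$$\varepsilon_1^2=\frac1B\sum_{b}\sum_{A\in T_b}|A|\rho_A^2,\qquad \varepsilon_\infty=\max_b\max_{A\in T_b}\rho_A. \tag{2}$$

Both can be read off the fitted forest. Since $\rho_A^{2+d/a}\ge\kappa_A^2\delta_A^d\ge\ell/s$,

$$\varepsilon_\infty\ge\varepsilon_1\ge(\ell/s)^{a/(2a+d)}. \tag{3}$$

### 2.2 Smoothed Difference Quotients

Let $K_0$ be an even, infinitely differentiable function supported in $[-1,1]$. It has integral one and vanishing moments of orders $1,\dots,\lceil p\rceil-1$. Put $K(u)=\prod_jK_0(u_j)$ and $K_h(u)=h^{-d}K(u/h)$. For a multi-index $\nu$ with $|\nu|<p$, we estimate $m^{(\nu)}=\partial^\nu m$ by

$$\widehat m^{(\nu)}_h(x)=\int\partial^\nu K_h(x-u)\,\widehat m(u)\,du. \tag{4}$$

This covers first and second derivatives, as well as the function itself when $\nu=0$. It uses only the predictions of the forest.

For a first derivative, Eq. (4) smooths the forest in the other coordinates and then averages its symmetric difference quotients. The quotient with half-step $ht$ receives weight $-2tK_0'(t)$, for $0<t<1$. The Epanechnikov kernel would give $3t^2$, the continuous form of the weights of Liu and De Brabanter (2020).

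We work on $\mathcal X=[\tau,1-\tau]^d$ for a fixed $\tau\in(0,1/2)$, and $\|\cdot\|_q$ denotes the $L^q(\mathcal X)$ norm. Let $\mathcal H$ be the set of bandwidths $h=2^{-j}$ in $[(\ell/s)^{1/d},\tau]$.

### 2.3 Asymptotic Properties of the Smoothed Estimator

Let $\overline W_i$ be the average weight of observation $i$ across trees, and define

$$Z_h(x)=\sum_i\overline W_i\,e_i\frac{\partial^\nu K_h(x-X_i)}{f(X_i)},\qquad V_q(h)=h^{-|\nu|}\left(\frac{\varepsilon_q^2}{h^a}+\sqrt{\frac{\ell}{sh^d}}\right).$$

The term $Z_h$ does not involve the partitions.

**Theorem 1.** *Under Assumption 1, the following holds with probability $1-O(1/n)$, simultaneously for all choices of partitions, all $h\in\mathcal H$ and $q\in\{1,\infty\}$:*

$$\big\|\widehat m_h^{(\nu)}-m^{(\nu)}\big\|_q\le C\big(h^{p-|\nu|}+V_q(h)\big). \tag{5}$$

*If $\varepsilon_\infty\le h^a$, then also*

$$\big\|\widehat m_h^{(\nu)}-K_h*m^{(\nu)}-Z_h\big\|_\infty\le C\varepsilon_\infty^2\,h^{-a-|\nu|}. \tag{6}$$

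Proof: see Appendix B.

A black-box argument would put $\varepsilon$ where $V_q$ has $\varepsilon^2/h^a$. The gain arises because residuals are orthogonal to polynomials on each leaf, and the kernel is nearly a polynomial there.

**Corollary 1.** *Let $h_*$ be the largest power of two not exceeding $\min\{\tau,\max(\varepsilon_q^{2/(p+a)},(\ell/s)^{1/(2p+d)})\}$. On the event of Theorem 1,*

$$\big\|\widehat m_{h_*}^{(\nu)}-m^{(\nu)}\big\|_q\le C\left\{\varepsilon_q^{\frac{2(p-|\nu|)}{p+a}}+\Big(\frac\ell s\Big)^{\frac{p-|\nu|}{2p+d}}\right\}. \tag{7}$$

*If $d\ge2a$, the second term can be dropped. For large $n$, the same bound multiplied by $\ell$ holds at the bandwidth*

$$\widehat h=\max\Big\{h\in\mathcal H:\ \|\widehat m_h^{(\nu)}-\widehat m_{h'}^{(\nu)}\|_q\le\ell\,V_q(h')\ \text{ for all }h'\in\mathcal H,\ h'<h\Big\}.$$

Proof: see Appendix C.

The rule $\widehat h$ is that of Lepski (1990). It needs only the fitted forest and an upper bound on $p$.

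Now suppose $d\le2a$, $s\ge n/\ell$, and $\varepsilon_q$ is within logarithmic factors of its minimum in Eq. (3). Then Eq. (7) is the minimax rate of Stone (1982), up to logarithms. With two regressors, a single such piecewise constant tree therefore gives nearly minimax derivatives at every level of smoothness.

Under shape conditions that are common for production functions, $\varepsilon_1$ is controlled by prediction error. Let $N_b$ be the number of leaves of $T_b$, and put

$$R=\frac1B\sum_b\left\{\int(T_b-m)^2+\frac{N_b\ell}{s}\right\}.$$

**Corollary 2.** *In addition to Assumption 1, suppose that for each $j$ either $\partial_j^am\ge c$ throughout the cube or $\partial_j^am\le-c$ throughout the cube. Then $\varepsilon_1^2\le CR$. If $d\ge2a$, then on the event of Theorem 1,*

$$\big\|\widehat m_{h_*}^{(\nu)}-m^{(\nu)}\big\|_1\le C\,R^{(p-|\nu|)/(p+a)}.$$

Proof: see Appendix C.

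For constant leaves, the condition says that marginal effects are bounded away from zero. The mean absolute error of the gradient is then $O(R^{(p-1)/(p+1)})$, which is $o(\sqrt R)$ when $p>3$. The same comparison holds for second derivatives when $p>5$.

### 2.4 Average Derivatives and Inference

For a known weight function $v\in H^{a+1}$ supported in the interior of the cube, consider

$$\theta=\int v\,\partial_jm,\qquad \widehat\theta=-\int\widehat m\,\partial_jv .$$

The estimator is the limit, as $h\to0$, of the $v$-weighted average of the smoothed derivative.

**Corollary 3.** *Let Assumption 1 hold. Suppose either that $W_i=1/n$, or that the weight vectors are independent across trees with $\mathbb EW_i=1/n$ and $Bs/n\to\infty$.*

*(a) If $\varepsilon_1=o_p(n^{-1/4})$, then*

$$\sqrt n(\widehat\theta-\theta)\xrightarrow{d}N\Big(0,\ \mathbb E\big[e^2\{\partial_jv(X)/f(X)\}^2\big]\Big).$$

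*(b) Let $\sigma^2(\cdot)=\mathrm{Var}[e|X=\cdot]$ be continuous at $x\in\mathcal X$, and let $h\in\mathcal H$ be nonrandom with $h\to0$. If $\varepsilon_\infty=o_p(h^a)$ and $h^p+\varepsilon_\infty^2h^{-a}=o_p((nh^d)^{-1/2})$, then*

$$\sqrt{nh^{d+2|\nu|}}\,\big(\widehat m_h^{(\nu)}(x)-m^{(\nu)}(x)\big)\xrightarrow{d}N\Big(0,\ \frac{\sigma^2(x)}{f(x)}\int(\partial^\nu K)^2\Big).$$

Proof: see Appendix C.

The variance in (a) is the semiparametric efficiency bound. The $n^{-1/4}$ condition is familiar from double machine learning (Chernozhukov et al., 2018), but here neither a correction term nor cross-fitting is needed. The variance in (b) is that of kernel smoothing applied to the raw responses, so the forest gives no first-order variance reduction in this regime. By Eq. (3), both parts require $d<2a$. Linear leaves thus allow up to three regressors.

## 3 Optimality

This section takes $r=0$ and fixes $x\in\mathcal X$. A *tree-based estimator* is any function of the leaves of a tree, their sample sizes and their fitted values.

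### 3.1 Arbitrary Splitting Rules

Eq. (4) makes no explicit use of the leaf boundaries, so one might hope to improve on it. In the worst case, no improvement of the exponent is possible.

**Theorem 2.** *Let $d\ge2$, $p>1$, $|\nu|<p$, and $\ell^2n^{-1/(d+2)}\le\varepsilon\le n^{-\gamma}$ for a fixed $\gamma>0$. For large $n$, there are two laws $P_0,P_1$ and one randomized splitting rule, with $s=n$, such that:*

*(a) both laws satisfy Assumption 1 with fixed constants, and have uniform regressors, binary responses and all marginal effects at least $c$;*

*(b) the tree always has $\varepsilon_\infty\le\varepsilon$;*

*(c) every tree-based estimator $\check m$, even one that knows the rule, satisfies*

$$\max_{\iota\in\{0,1\}}P_\iota\left(\big|\check m(x)-m_\iota^{(\nu)}(x)\big|\ge c\Big(\frac{\varepsilon^2}{\ell^3}\Big)^{\frac{p-|\nu|}{p+1}}\right)\ge\frac12-o(1).$$

*The same holds for the $L^1(\mathcal X)$ error.*

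Proof: see Appendix D.

The raw data distinguish the two laws with probability tending to one, so the information is lost in growing the tree. The rule only decides which cuts of a fixed grid to keep. We couple samples from the two laws so that the retained leaves contain exactly the same numbers of zeros and ones.

### 3.2 Honest Trees

Call a tree *honest* if, given the weights, its partition is independent of the observations with positive weight (compare Wager and Athey, 2018). Honesty rules out the selection used in Theorem 2.

**Theorem 3.** *Let Assumption 1 hold with $p\ge2$, and let $|\nu|<p$, $\varepsilon\to0$ and $s\to\infty$.*

*(a) For an honest tree whose leaves have sides at most $\varepsilon$, there is a tree-based estimator of $m^{(\nu)}(x)$ with error*

$$O_p\Big(\varepsilon^{2(p-|\nu|)/p}+s^{-(p-|\nu|)/(2p+d)}\Big).$$

*(b) If $s=n$ and $\varepsilon\ge C(\ell/n)^{1/(d+2)}$, there is a nonrandom partition with $\varepsilon_\infty\le\varepsilon$ for which no tree-based estimator has error of smaller order uniformly over Assumption 1.*

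Proof: see Appendix E.

The estimator in (a) fits a local polynomial to the leaf values, placed at the leaf centers.

For illustration, take $p=2$, $s\asymp n$ and $\varepsilon\approx n^{-1/(d+2)}$, and ignore logarithms. An honest tree gives the minimax gradient rate $n^{-1/(d+4)}$ in every dimension. An arbitrary tree with the same error scale guarantees only $n^{-2/(3d+6)}$ when $d\ge2$, which is slower as soon as $d\ge3$.

### 3.3 Holding the Other Regressors Fixed

Dang (2021) differences the forest along one line, with the remaining regressors set to their medians. That restriction can remove the whole gain.

**Proposition 1.** *Let $d\ge2$, $p\ge1$, and $C(\ell/n)^{1/(d+2)}\le\varepsilon=o(1)$. Consider estimators of $\partial_1^jm(x)$, $j<p$, that use only the values of a tree on the line through $x$ parallel to the first axis. Their worst-case error, over Assumption 1 and over nonrandom partitions with $s=n$ and $\varepsilon_\infty\le\varepsilon$, is at least of order $\varepsilon^{(p-j)/p}$.*

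Proof: see Appendix F.

## 4 Extension to Many Regressors

We now verify the error scale for the CART rule. A node is split whenever its weight exceeds $\lambda$. The cut maximizes the decrease in the weighted sum of squares over all variables and thresholds, and the leaves are constant. No honesty or balance constraint is imposed.

**Theorem 4.** *Let there be $D\le n^\gamma$ independent regressors on $[0,1]$, for a fixed $\gamma$. Suppose their densities are uniformly Lipschitz and uniformly bounded away from zero, and the errors are as in Assumption 1. Let $m\in H^p$, $p>1$, depend on a fixed number $d$ of the regressors, with these $d$ marginal effects bounded away from zero. Let $C_1(\ell/s)^{d/(d+2)}\le\lambda\le1$ for a large constant $C_1$.*

*Then, with probability $1-O(1/n)$, no tree splits on an irrelevant regressor and $\varepsilon_\infty\le C\lambda^{1/d}$. For $d\ge2$ and the smallest such $\lambda$, smoothing in all $D$ coordinates gives*

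$$\big\|\widehat m_{h_*}^{(\nu)}-m^{(\nu)}\big\|_\infty\le C\Big(\frac\ell s\Big)^{\frac{2(p-|\nu|)}{(p+1)(d+2)}},$$

*while every tree has $L^2$ error at least $c(\ell/s)^{1/(d+2)}$. Here $\varepsilon_\infty$ and $h_*$ are computed in the $d$ relevant coordinates.*

Proof: see Appendix G.

The control of the splits is close to the analysis of Xu et al. (2026), who obtain first-order rates for unsmoothed CART. The faster rate comes from Theorem 1. In this setting the forest selects the variables, and smoothing supplies the higher-order accuracy.

## 5 Conclusion

Fitted trees carry more information about marginal effects than their error scale suggests. Smoothing in all the variables they use recovers this information. For constant leaves and $d\ge2$, it does so at the best rate available under arbitrary splitting, up to logarithms.

The results have three main limitations. First, the rule in Theorem 2 is a worst case, and CART itself may allow faster rates. Second, Theorem 1 does not cover leaves of bounded size. Third, it does not cover the local linear forest of Friedberg et al. (2021), which is Dang's first stage, because that method averages leaf weights before fitting a polynomial.

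## A Two Lemmas

Condition on the weights of one tree, and write $P_Wg=\sum_iW_ig(X_i,Y_i)$. Note that $s\le n$ and $\sum_iW_i^2\le1/s$. A *normalized monomial* on a box $A$ is a monomial in the coordinates obtained by rescaling $A$ to $[0,1]^d$. In this appendix $\gamma$ is any fixed number, and constants may depend on it.

**Lemma 1.** *Let $\mathcal G$ be a nonrandom family of at most $n^\gamma$ functions of $X$, each bounded by one. With probability at least $1-n^{-\gamma}$, for every $g\in\mathcal G$, every box $A$ and every normalized monomial $\psi$ on $A$,*

$$\Big|P_W(g\psi1_A)-\int_Ag\psi f\Big|+\big|P_W(eg\psi1_A)\big|\le C\Big(\sqrt{|A|\ell/s}+\ell/s\Big),$$

$$P_W\big((1+e^2)1_A\big)\le C(|A|+\ell/s).$$

*Proof.* First take $\psi=1$. Each of $g1_A$, $eg1_A$ and $(1+e^2)1_A$ has $j$th absolute moment at most $j!\,C^j|A|$. Bernstein's inequality therefore applies with variance $C|A|/s$ and scale $C/s$. A union bound gives the claims for all boxes with corners on the grid of mesh $1/n$.

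Any other box contains a grid box, possibly empty, such that the remainder is covered by $2d$ grid slabs of volume $1/n$. By the second claim, these slabs contribute at most $C\ell/s$.

Finally, a normalized monomial is a product of distribution functions. Hence $\psi1_A$ is a probability mixture of indicators of boxes inside $A$, and the general case follows by averaging. ∎

For a box $A$ of weight at least $C_0\ell/s$, let $T$ be the least squares fit on $A$, and define

$$E_A(\phi)=\int_A\phi\,(T-m)-P_W\big(e\,(\phi/f)1_A\big).$$

**Lemma 2.** *Consider a nonrandom family of at most $n^\gamma$ pairs $(\phi,h)$ with $h\le1$. Suppose the derivatives of $\phi$ of order $j\le a$ are bounded by $Ch^{-j}$, those of order $a$ in the Lipschitz sense. With probability at least $1-n^{-\gamma}$, for every pair and every box $A$ of weight at least $C_0\ell/s$,*

$$P_W1_A\asymp|A|,\qquad \sup_A|T-m|\le C\rho_A,\qquad |E_A(\phi)|\le Ch^{-a}|A|\rho_A^2 .$$

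*Moreover, $|E_A(\phi')|\le C\sup|\phi'|$ for every bounded $\phi'$.*

*Proof.* The function $\alpha=\phi/f$ obeys the same derivative bounds as $\phi$. Let $m_z$ and $\alpha_z$ be the Taylor polynomials of degree $r$ at a point $z$. For $z$ on the grid of mesh $1/n$ and $t\in[1/n,4]$ a power of two, truncate the functions

$$\frac{m-m_z}{Ct^a}\qquad\text{and}\qquad\frac{\alpha-\alpha_z}{C(t/h)^a}$$

to $[-1,1]$. For large $C$, truncation has no effect within sup-distance $t$ of $z$. Apply Lemma 1 to these functions, to $1$ and $\alpha/C$, and to all pairwise products. This family has polynomial size.

Since $C_0$ is large, Lemma 1 forces $\kappa_A$ to be small and $P_W1_A\asymp|A|$. In particular $\delta_A\ge|A|\ge1/n$. Choose $z$ within $1/n$ of $A$, and choose $t\in[2\delta_A,4\delta_A)$.

Now $T-m_z$ is the least squares fit to $e+m-m_z$. In normalized monomials, its Gram matrix divided by $|A|$ is within $C\kappa_A$ of the population version, whose eigenvalues are at least $c$. The right side of the normal equations, divided by $|A|$, is $O(\kappa_A+\delta_A^a)$. So $T-m_z$ has coefficients $O(\rho_A)$. This proves the bound on $|T-m|$, and with Lemma 1 it gives the last assertion.

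Next, write

$$E_A(\phi)=\Big[\int_A\alpha(T-m)f-P_W\big(\alpha(T-m)1_A\big)\Big]+P_W\big(\alpha(T-Y)1_A\big).$$

In the bracket, substitute $T-m=(T-m_z)-(m-m_z)$. Lemma 1 bounds the result by $C\rho_A\kappa_A|A|$.

The normal equations give $P_W(\alpha_z(T-Y)1_A)=0$. The last term therefore equals

$$P_W\big((\alpha-\alpha_z)(T-m)1_A\big)-P_W\big((\alpha-\alpha_z)\,e\,1_A\big),$$

which is at most $C(\delta_A/h)^a(\rho_A+\kappa_A)|A|$ in absolute value. Both bounds are at most $Ch^{-a}|A|\rho_A^2$. ∎

## B Proof of Theorem 1

By a union bound and averaging, it suffices to treat one tree. Put $\phi_x(u)=(\partial^\nu K)((x-u)/h)$ and $\alpha_x=\phi_x/f$. Then

$$\widehat m_h^{(\nu)}(x)-K_h*m^{(\nu)}(x)=h^{-d-|\nu|}\int\phi_x(T-m).$$

Taylor's theorem gives $\|K_h*m^{(\nu)}-m^{(\nu)}\|_\infty\le Ch^{p-|\nu|}$.

Apply Lemma 2 with $h\in\mathcal H$ and $x$ on a grid of mesh $n^{-2}$. Moving $x$ to the nearest grid point changes $\phi_x$ by at most $C/n$. Since $|A|\rho_A^2\ge\ell/s\ge1/n$, the bound on $E_A(\phi_x)$ extends to all $x\in\mathcal X$. In the same way, Lemma 1 applied to the support of $\phi_x$ gives

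$$\sup_x\,h^{-d}|P_W(e\alpha_x)|\le C\sqrt{\ell/(sh^d)}. \tag{8}$$

**The case $q=\infty$.** Suppose $\varepsilon_\infty\le h^a$. All leaves then have sides at most $h$, so those meeting the support of $\phi_x$ have total volume at most $(4h)^d$. Hence

$$h^{-d}\sum_A|E_A(\phi_x)|\le C\varepsilon_\infty^2h^{-a}.$$

This is Eq. (6), and Eq. (5) follows from Eq. (8). If $\varepsilon_\infty>h^a$, use instead $|T-m|\le C\varepsilon_\infty\le C\varepsilon_\infty^2h^{-a}$.

**The case $q=1$.** Call a leaf long if $\delta_A>h$, and let $U$ be the union of the long leaves. Then

$$\int\phi_x(T-m)=\sum_{A\text{ not long}}E_A(\phi_x)+\int_U\phi_x(T-m)+P_W(e\alpha_x)-P_W(e\alpha_x1_U).$$

We multiply each term by $h^{-d}$ and bound its $L^1$ norm in $x$.

A leaf that is not long meets the support of $\phi_x$ only for $x$ in a set of volume at most $(3h)^d$. The first term thus contributes at most $C\varepsilon_1^2h^{-a}$. Long leaves have $\rho_A>h^a$, so the second contributes at most

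$$C\sum_{A\text{ long}}|A|\rho_A\le C\varepsilon_1^2h^{-a}.$$

The third is covered by Eq. (8).

For the fourth, condition also on the regressors. For a fixed index set $I$, let

$$F_I=h^{-d}\int_{\mathcal X}\Big|\sum_{i\in I}W_ie_i\alpha_x(X_i)\Big|\,dx .$$

The Cauchy–Schwarz inequality gives $\mathbb EF_I\le C(sh^d)^{-1/2}$. Changing $e_i$ by $t$ changes $F_I$ by at most $CW_i|t|$. The martingale increments of $F_I$ are therefore conditionally sub-Gaussian with scales $CW_i$, as in Kontorovich (2014). So $F_I-\mathbb EF_I$ is sub-Gaussian with variance parameter $CW(I)/s$, where $W(I)=\sum_{i\in I}W_i$.

Unions of $N$ boxes cut out at most $(n+1)^{2dN}$ index sets. With probability $1-O(n^{-2})$, it follows that for all $N\ge1$, all such sets $I$ and all $h\in\mathcal H$,

$$F_I\le C(sh^d)^{-1/2}+C\sqrt{W(I)\,N\ell/s}.$$

For the observations in $U$,

$$N\ell/s=\sum_{A\text{ long}}|A|\kappa_A^2\le\varepsilon_1^2,\qquad W(I)\le C|U|\le C\varepsilon_1^2h^{-2a}.$$

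Thus $F_I\le C(sh^d)^{-1/2}+C\varepsilon_1^2h^{-a}$, which completes the proof. ∎

## C Proofs of Corollaries 1–3

**Corollary 1.** Since $s\ge C_0\ell$, we have $h_*\in\mathcal H$. Substituting $h_*$ in Eq. (5) gives Eq. (7). By Eq. (3), the first term of Eq. (7) dominates whenever

$$\frac{2a}{(2a+d)(p+a)}\le\frac1{2p+d},$$

which is equivalent to $(p-a)(d-2a)\ge0$.

For $h\le h_*$ we have $h^{p-|\nu|}\le V_q(h)$, so the error at $h$ is at most $CV_q(h)$. Since $V_q$ is decreasing, $h_*$ satisfies the condition defining $\widehat h$ for large $n$. Hence $\widehat h\ge h_*$, and the error at $\widehat h$ is at most $(\ell+C)V_q(h_*)$. Finally, $V_q(h_*)$ is bounded by the right side of Eq. (7). ∎

**Corollary 2.** In a leaf $A$, take the $a$th forward difference with step $t=\delta_A/(2a)$ along the longest side. This is defined on half of $A$. It annihilates $T$, and its value on $m$ is at least $ct^a$ in absolute value. Squaring and integrating gives

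$$\int_A(T-m)^2\ge c\,|A|\,\delta_A^{2a}. \tag{9}$$

Together with $\sum_{A\in T_b}|A|\kappa_A^2=N_b\ell/s$, this yields $\varepsilon_1^2\le CR$. Now apply Corollary 1. ∎

**Corollary 3.** For (a), apply Lemma 2 with $\phi=-\partial_jv$ and $h=1$, and sum over leaves and trees. With $\alpha=\phi/f$,

$$\widehat\theta-\theta=\sum_i\overline W_ie_i\alpha(X_i)+O_p(\varepsilon_1^2).$$

For any bounded $\alpha$, the sum $\sum_i(\overline W_i-1/n)e_i\alpha(X_i)$ is either zero, or centered with variance at most

$$\frac{\mathbb E[e^2\alpha(X)^2]}{Bs}=o(1/n)\,\mathbb E[e^2\alpha(X)^2].$$

So $\overline W_i$ may be replaced by $1/n$, and the central limit theorem applies.

For (b), make the same replacement in Eq. (6). Lyapunov's condition holds because $nh^d\ge\ell\to\infty$. ∎

## D Proof of Theorem 2

**The grid.** Choose $w,w'$ such that $1/w$ is an odd integer, $1/w'$ is an integer, and

$$w\asymp\varepsilon/\ell^2,\qquad k:=n\,w\,(w')^{d-1}\asymp\ell^2/\varepsilon^2 .$$

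The lower bound on $\varepsilon$ gives $w'\le\varepsilon/2$ for large $n$. Divide the cube into *rows*, each the product of $[0,1]$ with a cube of side $w'$ in the last $d-1$ coordinates. Divide each row into *cells* of length $w$, numbered from left to right. The candidate cuts are the midplanes, perpendicular to the first axis, of the even cells.

**The laws.** Choose $h$ such that $1/h$ is an integer and

$$h^{p+1}\asymp\varepsilon^2/\ell^3\asymp w/\sqrt k .$$

With $\beta=1/(8d)$ and a small constant $c_1$, put

$$m_0(u)=\tfrac12+\beta\sum_j\big(u_j-\tfrac12\big),\qquad g(u)=c_1h^p\sin\Big(\frac{2\pi}h\sum_ju_j+\vartheta\Big),\qquad m_1=m_0+g. \tag{10}$$

Choose the phase $\vartheta$ so that $|\partial^\nu g(x)|\asymp h^{p-|\nu|}$. The norm $\|\partial^\nu g\|_1$ has the same order. Under $P_\iota$, let $X$ be uniform and let $Y$ be Bernoulli with mean $m_\iota(X)$. For large $n$, both means lie in $[3/8,5/8]$ and (a) holds.

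The law $P_\iota$ is an equal mixture of two laws:

- a *background* law, under which $X$ is uniform and $Y$ is an independent fair coin;
- a law $Q_\iota$, under which $X$ is uniform and $Y$ has conditional mean $2m_\iota(X)-1/2$.

We now couple a sample from $P_0$ with a sample from $P_1$. The same observations are designated as background in both.

**The non-background observations.** Since $\int_0^1g\,du_1=0$, the vector $(X_2,\dots,X_d,Y)$ has the same law under $Q_0$ and $Q_1$. Give it the same value in both samples, and couple the first coordinates maximally. They then differ with conditional probability at most $Ch^p$.

Fix a candidate cut and a label $y\in\{0,1\}$. Count the non-background observations with label $y$ that lie in the same row and to the left of the cut. Let $\Delta$ be this count in sample 1 minus the count in sample 0. It is a sum of $n$ independent variables with values in $\{-1,0,1\}$.

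A row has volume $k/(nw)$, and $|\int_0^tg\,du_1|\le c_1h^{p+1}$. Therefore

$$|\mathbb E\Delta|\le c_1\frac kw\,h^{p+1}\le Cc_1\sqrt k,\qquad \mathrm{Var}[\Delta]\le C\frac kw\,h^p\le \frac{C\sqrt k}{h}.$$

By Bernstein's inequality, $|\Delta-\mathbb E\Delta|>c_1\sqrt k$ has probability at most $2\exp(-ch\sqrt k)$. Since $p>1$ and $\varepsilon\le n^{-\gamma}$, the quantity $h\sqrt k$ grows at least as a power of $n$. There are at most $n$ candidate cuts. Hence, with probability $1-o(1)$, all the differences satisfy $|\Delta|\le Cc_1\sqrt k$.

**The background observations.** Give each of these the same cell and label in both samples. With probability $1-o(1)$, every cell contains at least $k/8$ background observations of each label. Condition on everything drawn so far.

Consider an even cell containing $M$ background observations with label $y$. The number $S_\iota$ of them in the left half of the cell must be binomial with parameters $M$ and $1/2$. This law is unimodal, and its largest atom is at most $M^{-1/2}$. Its total variation distance from its shift by $\Delta$ is therefore at most $|\Delta|/\sqrt M$. On the two events above, this is at most $1/4$ when $c_1$ is small.

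Couple $S_0$ and $S_1$ to maximize the probability of $S_1+\Delta=S_0$, independently over cells and labels. Complete each sample by drawing the background positions from their conditional law given these counts. Each sample then has exactly the law $P_\iota^{\otimes n}$.

**The partition.** Split the cube into rows, and keep a candidate cut exactly when $S_1+\Delta=S_0$ for both labels. To the left of each retained cut, the two samples have the same numbers of zeros and ones in that row. The row totals agree as well. Every leaf therefore has the same sample size and mean in both samples.

On the two events above, cuts are retained independently, each with probability at least $1/2$. A run of $\lceil3\ell\rceil$ rejected cuts occurs somewhere with probability at most $n2^{-3\ell}=o(1)$. If such a run occurs, keep all candidate cuts instead.

Every leaf now has length at most $C\ell w\le\varepsilon/2$. It also contains an odd cell, so $\kappa_A\le\sqrt{\ell/k}\le\varepsilon/2$. This proves (b). With probability $1-o(1)$, every leaf has at least $k/4\ge C_0\ell$ observations, and the two fitted trees coincide together with their counts.

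**The splitting rule.** The statistic $n^{-1}\sum_i(Y_i-m_0(X_i))g(X_i)$ has mean $\iota\int g^2$ and variance at most $n^{-1}\int g^2$. Moreover,

$$n\int g^2\asymp nh^{2p}\ge cn\varepsilon^4/\ell^6\ge c\ell^2,$$

because $d\ge2$. Thresholding the statistic gives an estimate $\widehat\iota$ that is correct with probability $1-o(1)$.

The rule computes $\widehat\iota$. It then draws a partition from the conditional law, under the coupling, of the partition given that sample $\widehat\iota$ equals the observed data. The laws of the fitted tree under $P_0$ and $P_1$ are within $o(1)$ in total variation. The two targets differ by at least $ch^{p-|\nu|}$, and no estimate can be closer than half their distance to both. This proves (c). ∎

## E Proof of Theorem 3

**(a)** Let $z(u)$ be the center of the leaf containing $u$, and let $\psi$ be the vector of monomials of degree at most $\lceil p\rceil-1$. For a large constant $C_2$, put

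$$h=C_2\varepsilon^{2/p}+s^{-1/(2p+d)},\qquad Q=x+[-h,h]^d.$$

Define

$$G=h^{-d}\int_Q\psi\Big(\frac{u-x}h\Big)\psi\Big(\frac{z(u)-x}h\Big)^{\!\top}du,\qquad \widehat b=G^{-1}h^{-d}\int_Q\psi\Big(\frac{u-x}h\Big)T(u)\,du.$$

The estimator is $\nu!\,h^{-|\nu|}\widehat b_\nu$. We have $G=\int_{[-1,1]^d}\psi\psi^\top+O(\varepsilon/h)$ and $\varepsilon/h\le1/C_2$, so $G^{-1}$ is bounded.

On a leaf $A$ with center $z$, the linear term $\nabla m(z)^\top(u-z)$ has Lebesgue integral zero. Since $f$ and $\nabla m$ are Lipschitz, $\mathbb E[Y|X\in A]=m(z)+O(\varepsilon^2)$. For $u\in A\cap Q$, it follows that

$$T(u)=\psi\Big(\frac{z(u)-x}h\Big)^{\!\top}b+O(h^p+\varepsilon^2)+\xi_A .$$

Here $b$ is the vector of rescaled Taylor coefficients, so that $b_\nu=h^{|\nu|}m^{(\nu)}(x)/\nu!$. The term $\xi_A$ is the leaf average minus $\mathbb E[Y|X\in A]$.

Condition on the partition, the weights and the leaf memberships of the observations with positive weight. By honesty, the $\xi_A$ are independent and centered, with variances at most $C/(sP_W1_A)$. The event that $P_W1_A\ge c|A|$ for all leaves is determined by this conditioning, and its probability tends to one by Lemma 2.

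On that event, the noise in each entry of $\widehat b$ has variance at most

$$Ch^{-2d}\sum_A\frac{|A\cap Q|^2}{s|A|}\le\frac C{sh^d}.$$

Hence $\widehat b-b=O_p(h^p+\varepsilon^2+(sh^d)^{-1/2})=O_p(h^p)$, which proves (a).

**(b)** By Stone (1980), even the full sample cannot improve on $n^{-(p-|\nu|)/(2p+d)}$ uniformly over $H^p$. It remains to establish the other term.

Use the regular grid of side $w\in[\varepsilon/4,\varepsilon/2]$, which has $\varepsilon_\infty\le\varepsilon$. Take $m_0,g,m_1$ from Eq. (10), now with $h=w^{2/p}$, and let the responses be binary. Let $\chi$ be a smooth function supported inside $(-1/2,1/2)^d$, with $\int\chi=0$ and $\int(\sum_ju_j)\chi(u)\,du=1$. For a leaf $A$ with center $z_A$, let $\bar g_A$ be the average of $g$ over $A$. Put

$$f_0(u)=1+\sum_A\frac{\bar g_A}{\beta w}\,\chi\Big(\frac{u-z_A}w\Big).$$

Since $|\bar g_A|\le c_1w^2$, this density has Lipschitz constant $O(c_1)$ and tends uniformly to one. Also,

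$$\int_Af_0=|A|,\qquad \int_Am_0f_0=\int_Am_1 .$$

The pair (leaf, response) therefore has the same law under $(f_0,m_0)$ as under the uniform design with $m_1$. The same is then true of the fitted tree and its counts. The targets differ by at least $ch^{p-|\nu|}\asymp\varepsilon^{2(p-|\nu|)/p}$. ∎

## F Proof of Proposition 1

Take a uniform design and binary responses. Choose $w\in[\varepsilon/8,\varepsilon/4]$ with $1/w$ an integer, and put $h=w^{1/p}$. Let $m_0$ be as in Eq. (10), and let $g(u)=c_1h^p\sin(2\pi u_1/h+\vartheta)$. Choose the phase so that $|\partial_1^jg(x)|\asymp h^{p-j}$.

Cut the cube into slabs of width $w$ in the first coordinate. For the regression function $m_0+g$, let the leaf containing the line in each slab be the cube of side $w$ centered on the line. For $m_0$, shift this cube along the second axis by $\bar g/\beta$, where $\bar g$ is the average of $g$ on the slab. For small $c_1$ the shift is less than $w/2$, so the cube still contains the line.

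Complete each partition by a product grid within each slab, with sides between $w$ and $2w$. Both partitions have $\varepsilon_\infty\le\varepsilon$. Corresponding leaves on the line have the same probability and the same mean response. The values of the tree on the line therefore have the same law in both cases, while the targets differ by at least $c\varepsilon^{(p-j)/p}$. ∎

## G Proof of Theorem 4

For each tree, apply Lemma 1 to the relevant coordinates together with each other coordinate in turn. Use $g=1$ and $g$ proportional to $m$. All these bounds hold together with probability $1-O(1/n)$.

Consider a node $A$ that restricts only relevant coordinates and has weight above $\lambda$. Then $|A|\ge c\lambda$. A cut into children $A',A''$ has empirical gain

$$\widehat\Gamma=\frac{P_W1_{A'}\;P_W1_{A''}}{P_W1_A}\,(\bar Y_{A'}-\bar Y_{A''})^2 .$$

Let $\Gamma$ be the population version. We claim that, uniformly over cuts,

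$$\big|\widehat\Gamma^{1/2}-\Gamma^{1/2}\big|\le C\sqrt{\ell/s}. \tag{11}$$

This is a weighted form of an inequality in Xu et al. (2026). To prove it, let $A'$ be the child of smaller volume.

- Suppose $|A'|$ exceeds a large multiple of $\ell/s$. The masses then have relative error $O(\kappa_{A'})$, and the means have error $O(\kappa_{A'})$. The left side of Eq. (11) is $O(\sqrt{|A'|}\,\kappa_{A'})$, as required.
- Otherwise, $\Gamma\le C\ell/s$ and $\widehat\Gamma\le2P_W(Y^21_{A'})+CP_W1_{A'}\le C\ell/s$.

By independence, a cut on an irrelevant regressor has $\Gamma=0$. Now cut a relevant side of length $L_j$, and let $y$ be the conditional probability of the left child. By independence and the slope bounds, the difference of the child means is comparable to the difference of the conditional means of $X_j$. By the density bounds, that difference is comparable to $L_j$. Thus

$$\Gamma\asymp|A|\,y(1-y)\,L_j^2 .$$

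The best population gain is at least

$$c|A|\delta_A^2\ge c\lambda^{1+2/d}\ge cC_1\ell/s.$$

For large $C_1$, Eq. (11) shows that the chosen cut also has $\Gamma\ge c|A|\delta_A^2$. It is therefore made on a relevant side with $L_j\ge c\delta_A$, and both children keep a fixed fraction of that side.

By induction, no irrelevant regressor is ever used. Considering the last cut made on each side of a leaf shows that all its relevant sides are comparable. Its volume is at least $c\lambda$ because it is a fixed fraction of its parent, and at most $C\lambda$ because it was not split. Its weight is consequently at least $C_0\ell/s$, and

$$\delta_A\asymp\lambda^{1/d},\qquad \kappa_A^2\le\frac{C\ell}{s\lambda}\le C\lambda^{2/d}.$$

This proves $\varepsilon_\infty\le C\lambda^{1/d}$.

Smoothing in unused coordinates leaves the forest unchanged, and the corresponding derivatives of both the estimator and $m$ vanish. Corollary 1 in dimension $d$ gives the upper bound. Summing Eq. (9) over leaves gives the lower bound for each tree. ∎
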